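\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\dom}{Dom}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hd}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of the BDD/FC Conjecture\\ for Single-Head Rules over Binary Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gogacz and Marcinkowski proved that, over a binary signature, every finite set of datalog rules and single-head tuple generating dependencies with the Bounded Derivation Depth property (BDD) is Finitely Controllable (FC). We give a short, self-contained proof. Witnesses are added greedily, an old element being reused whenever this is harmless and the element has not been used too often. A counting argument shows that the process stops. The proof needs a rewriting only of the one query that is to stay false. It extends to any arity, provided that each existential rule has at most one frontier variable.
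\end{abstract}

\section{Introduction}

Let $\T$ be a theory, that is, a finite set of datalog rules and single-head existential tuple generating dependencies (TGDs). Let $D$ be a database instance and $Q$ a Boolean conjunctive query. Under the open-world assumption $Q$ is certain, written $\T,D\models Q$, if it is true in every model of $\T$ that contains $D$, finite or not. Two properties of a theory make this notion easier to use. The first says that the infinite models can be ignored.

\begin{definition}
$\T$ is \emph{FC} if, whenever $\T,D\not\models Q$, the query $Q$ is false in some finite model of $\T$ containing $D$.
\end{definition}

The second says that certainty can be tested by running a query on $D$ alone.

\begin{definition}
A \emph{rewriting} of $Q$ with respect to $\T$ is a union of conjunctive queries $Q'$ such that, for all database instances $D$, we have $\T,D\models Q$ exactly when $D\models Q'$. The theory $\T$ is \emph{BDD} if every query has a rewriting.
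\end{definition}

Inclusion dependencies \cite{R11} and sticky theories \cite{GM17} have both properties, and guarded theories are FC \cite{BGO14}. Gogacz and Marcinkowski proposed a general connection.

\begin{conjecture}[\cite{GM13}]\label{conj}
Every BDD theory is FC.
\end{conjecture}

A recent step towards it is made in \cite{LOT25}, and \cite{OT26} lists it as open. We do not settle it. Our subject is the case that is the main result of \cite{GM13}.

\begin{theorem}[\cite{GM13}]\label{main}
Every BDD theory over a binary signature is FC.
\end{theorem}

We prove a stronger statement, in which only one query is required to have a rewriting.

\begin{theorem}\label{one}
Let $\T$, $D$ and $Q$ be a theory, a database instance and a query over a binary signature. If $Q$ has a rewriting with respect to $\T$, and $\T,D\not\models Q$, then $Q$ is false in some finite model of $\T$ containing $D$.
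\end{theorem}

The proof in \cite{GM13} extracts a forest from the chase, colors it, and forms a sequence of quotients by positive types. It then shows, by normalizing queries with cycles, that a fine enough quotient preserves small queries. Gogacz, Ib\'a\~nez-Garc\'ia and Murlak \cite{GIM18} developed the coloring idea into a blocking principle for description logics, in which many edges of an infinite model are redirected at once and a query match is repaired in several rounds. One can also reach Theorem~\ref{main} by replacing the bodies of the TGDs with their rewritings and invoking the finite model property of guarded negation logic \cite{BCS15}, but this moves the difficulty into that theorem. The proof below uses no coloring, no quotient, no normal form and no outside result. It consists of one lemma about adding a single atom, and a count.

Several ingredients have earlier sources. Positive types come from \cite{GM13}, as does the plan of supplying the witnesses first and satisfying the datalog rules afterwards. Reusing witnesses is the idea behind blocking, behind Rosati's finite chase \cite{R11}, and behind the thrifty chase steps of Amarilli and Benedikt \cite{AB15}. The homomorphism in our Lemma~\ref{share} is essentially one round of the repair in \cite[Theorem~1]{GIM18}. Our Main Lemma can be read as a weak, finite analogue of the existentially closed structures with forbidden subgraphs studied in \cite{CSS99}. What is new, to our knowledge, is the greedy rule with a limit on reuse, the proof that it terminates, and the single-query form of the theorem.

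Section~\ref{requests} states the Main Lemma. Section~\ref{deduce} derives Theorem~\ref{one} from it, and Section~\ref{proof} proves it. In Section~\ref{discussion} we extend the proof to any arity, for existential rules with at most one frontier variable, and explain why it goes no further.

\subsection{Structures and rules -- preliminaries}

A signature $\Sigma$ is a finite set of relation symbols and constants. It is \emph{binary} if all arities are at most $2$. We assume that $\Sigma$ has a constant, since an unused one can always be added. Rules and queries may mention constants.

A \emph{structure} is a set of atoms, and a (database) \emph{instance} is a finite structure. The set $\dom(A)$ of elements of a structure $A$ consists of the arguments of its atoms and the constants of $\Sigma$. Homomorphisms preserve atoms and fix constants. Queries are conjunctive, and Boolean unless a free variable is shown. A union of conjunctive queries (UCQ) is preserved by homomorphisms, and in particular by adding atoms.

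A \emph{datalog rule} has the form $\Psi(\bar x)\Rightarrow\alpha$, and an \emph{existential TGD} has the form $\Psi(\bar x)\Rightarrow\exists z\,\alpha$. Here $\Psi$ is a conjunction of atoms and $\alpha$ is one atom. The arguments of $\alpha$ are constants, variables of $\Psi$ and, in the second case, $z$, which does occur in $\alpha$.

\section{Requests and witnesses}\label{requests}

\subsection{The idea and the plan of the proof}

We want to enlarge $D$, supplying witnesses for the TGDs, without making $Q$ certain. The rewriting of $Q$ tells us which enlargements are allowed. To stay finite, we try the old elements before creating a new one.

\begin{example}\label{walk}
Let $\T$ consist of $E(x,y)\Rightarrow\exists z\,E(y,z)$, let $D=\{E(a_0,a_1)\}$, and let $Q$ ask for a closed directed $E$-walk of length $6$. This query is its own rewriting. An old element cannot be the successor of $a_1$, because a cycle of length $1$ or $2$ satisfies $Q$. So we create $a_2$. A cycle of length $3$ also satisfies $Q$, so we create a successor $a_3$ of $a_2$. Now $a_0$ can be the successor of $a_3$, and the resulting cycle of length $4$ is a model of $\T$ in which $Q$ is false.
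\end{example}

In general, two elements which look alike can share a witness, provided that the witness of one is far from the other. We limit the number of times a witness is used. The limit is low enough to keep all degrees bounded, so that most elements of a large instance are far from any given one. It is also high enough that at most half of the elements can reach it. In a large instance, therefore, some element would have been created although an older one was available.

\subsection{The Main Lemma}

Fix a binary signature $\Sigma$ and a UCQ $\Phi$ over $\Sigma$. Call an instance \emph{safe} if $\Phi$ is false in it. An instance that maps homomorphically to a safe instance is safe, and so is every subset of a safe instance.

A \emph{head} is an atom of one of the forms $R(x,z)$, $R(z,x)$, $R(z,z)$, $U(z)$, with $R,U\in\Sigma$. Let $\Hd$ be the set of heads and let $d=|\Hd|$. For $H\in\Hd$ we write $H(b,c)$ for the result of substituting $b$ for $x$ and $c$ for $z$.

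\begin{definition}
A \emph{request} in an instance $M$ is a pair $(H,b)$ with $H\in\Hd$ and $b\in\dom(M)$. It is \emph{open} if $M$ contains no atom of the form $H(b,c)$, but $M\cup\{H(b,e)\}$ is safe for some $e$, which need not belong to $\dom(M)$.
\end{definition}

\begin{lemma}[The Main Lemma]\label{mainlemma}
Every safe instance is contained in a (finite) safe instance with no open requests.
\end{lemma}

The lemma mentions no theory. It is a statement about one UCQ.

\section{From the Main Lemma to finite models}\label{deduce}

\begin{proof}[Proof of Theorem~\ref{one}]
Let $\Phi$ be a rewriting of $Q$. By the definition of a rewriting,
\begin{equation}\label{safe}
\text{an instance is safe iff it is contained in a model of $\T$ in which $Q$ is false.}
\end{equation}
So $D$ is safe, and Lemma~\ref{mainlemma} gives a safe instance $M\supseteq D$ with no open requests. By \eqref{safe} there is a model $N\supseteq M$ of $\T$, possibly infinite, in which $Q$ is false. Let $N_0$ consist of those atoms of $N$ whose arguments all lie in $\dom(M)$. Then $N_0$ is finite and $D\subseteq M\subseteq N_0\subseteq N$. In particular $Q$ is false in $N_0$.

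To see that $N_0\models\T$, take a rule of $\T$ and a valuation satisfying its body in $N_0$. The valuation also satisfies the body in $N$.

If the rule is a datalog rule, the atom it derives is in $N$. The arguments of this atom lie in $\dom(M)$, so it is in $N_0$.

If the rule is an existential TGD, its conclusion has at most one argument other than $z$. Under the valuation it therefore reads $\exists z\,H(b,z)$ for some $H\in\Hd$ and $b\in\dom(M)$, where $b$ is arbitrary if there is no such argument. The model $N$ contains an atom $H(b,e)$, so $M\cup\{H(b,e)\}$ is safe by \eqref{safe}. Since the request $(H,b)$ is not open, $M$ contains an atom $H(b,c)$. Hence so does $N_0$.
\end{proof}

In a BDD theory every query has a rewriting, so Theorem~\ref{main} follows.

\section{Proof of the Main Lemma}\label{proof}

Let $k\geq1$ bound the number of atoms in each disjunct of $\Phi$.

\subsection{When a witness can be shared}

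Two distinct elements of an instance are \emph{neighbors} if they occur in a common atom. Paths and distances refer to this graph.

For elements $b,b'$ of an instance $M$, write $b\equiv b'$ if $b=b'$, or if neither is a constant and they satisfy in $M$ the same queries $\psi(x)$ with at most $k$ atoms. Up to renaming variables there are finitely many such queries. So $\equiv$ has at most $t$ classes, for a number $t$ depending only on $\Sigma$ and $k$.

\begin{lemma}\label{share}
Let $M$ be safe and let $H(b,c)\in M$. If $b'\equiv b$ and the distance from $b'$ to $c$ in $M$ is greater than $k$, then $M\cup\{H(b',c)\}$ is safe.
\end{lemma}

\begin{proof}
We may assume that $b'\neq b$, so $b'$ is not a constant. Suppose that $\Phi$ is true in $M\cup\{H(b',c)\}$. Then it is true in $A\cup\{H(b',c)\}$ for some $A\subseteq M$ with at most $k$ atoms.

Let $X$ consist of $b'$ and the elements joined to $b'$ by a path in $A$. These are all within distance $k$ of $b'$, so $c\notin X$. Let $A_X$ be the set of atoms of $A$ with an argument in $X$. All arguments of these atoms lie in $X$.

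Read $A_X$ as a query, with $b'$ as the free variable and the other non-constant elements as existential variables. This query is true of $b'$, hence of $b$. So there is a map $h\colon X\to\dom(M)$ which fixes the constants in $X$, sends $b'$ to $b$, and sends $A_X$ into $M$. Extend $h$ by the identity outside $X$. Then $h$ fixes the atoms of $A\setminus A_X$ and sends $H(b',c)$ to $H(b,c)$. It is thus a homomorphism from $A\cup\{H(b',c)\}$ to $M$. So $\Phi$ is true in $M$, a contradiction.
\end{proof}

\subsection{The construction}

Let $D$ be a safe instance, and start with $M=D$. While $M$ has an open request, choose one, say $(H,b)$, and \emph{serve} it by adding an atom $H(b,c)$. We call $c$ the \emph{witness} of this step, and we call an element \emph{full} once it has been the witness of $2d$ steps. The witness is chosen as follows.

\begin{description}
\item[Reuse.] If some $c\in\dom(M)$ is not full and $M\cup\{H(b,c)\}$ is safe, take such a $c$.
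\item[Create.] Otherwise take a new element $c$. We say that $c$ is \emph{born from} $(H,b)$.
\end{description}

The instance stays safe. This is clear for Reuse. For Create, the request is open, so some $M\cup\{H(b,e)\}$ is safe, and $M\cup\{H(b,c)\}$ maps to it by sending $c$ to $e$. Hence Lemma~\ref{mainlemma} follows once we show that the construction stops.

\subsection{Why the construction stops}

Let $M$ be the instance reached after some positive number of steps. Put $n=|\dom(D)|$ and $s=|\dom(M)|$. Below, fullness, distance and $\equiv$ refer to this moment.

\medskip\noindent
\textbf{(i) At most $ds$ steps have been made, and at most $s/2$ elements are full.}
There are $ds$ requests, and none is served twice. Each step has one witness, and each full element accounts for $2d$ steps.

\medskip\noindent
\textbf{(ii) At most $r=(n+3d)^k$ elements lie within distance $k$ of any given element.}
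An element gets at most $n-1$ neighbors from the atoms of $D$, at most $d$ from the steps serving its own requests, and at most $2d$ from the steps of which it is the witness. So at most $n+3d$ elements lie within distance $1$ of it, and the claim follows.

\medskip
By (i), at least $s/2-n$ elements are neither full nor in $\dom(D)$. Each of them was born from a request. Divide these elements into groups, putting elements born from $(H,b)$ and $(H',b')$ in the same group when $H=H'$ and $b\equiv b'$. There are at most $dt$ groups.

\medskip\noindent
\textbf{(iii) Each group has at most $r+1$ members.}
Suppose that a group has more. Let $c'$ be its youngest member, born from $(H,b')$. By (ii), some other member $c$ is at distance greater than $k$ from $b'$. It was born from a request $(H,b)$ with $b\equiv b'$, so $H(b,c)\in M$. By Lemma~\ref{share}, $M\cup\{H(b',c)\}$ is safe.

Let $M_0\subseteq M$ be the instance just before $c'$ was born. The element $c$ was already in $M_0$. It was not full then, because it is not full now. And $M_0\cup\{H(b',c)\}$ is safe, being a subset of a safe instance. So the request $(H,b')$ would have been served by Reuse, and $c'$ would not have been born. This contradiction proves (iii).

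\medskip
It follows that $s/2-n\leq dt(r+1)$, that is,
\begin{equation}\label{bound}
s\;\leq\;2n+2dt\bigl((n+3d)^k+1\bigr).
\end{equation}
The right-hand side does not depend on the number of steps made. By (i), the number of steps is bounded as well, so the construction stops. This proves Lemma~\ref{mainlemma}, and with it Theorems~\ref{one} and~\ref{main}.\qed

\section{Discussion}\label{discussion}

\subsection{What else the proof gives}

The model $N_0$ has the same elements as $M$, so \eqref{bound} bounds its size. For a fixed signature, theory and query, the bound is polynomial in the size of $D$.

Theorem~\ref{one} also applies to theories that are not BDD. Add the rule $U(x)\wedge E(x,y)\Rightarrow U(y)$ to Example~\ref{walk}. The query $Q$ is still its own rewriting. But $\exists x\,(U(x)\wedge V(x))$ has no rewriting, since it is made certain by an arbitrarily long $E$-path from a $U$-element to a $V$-element, and by no proper subset of such an instance.

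\subsection{Beyond binary signatures (one frontier variable)}

The \emph{frontier} of a rule is the set of variables shared by its body and its conclusion. Theorem~3 of \cite{GM13} extends Theorem~\ref{main} to any arity when the existential rules have at most one frontier variable. Our proof covers this case too, again with just one rewriting.

\begin{theorem}\label{frontier}
Over any signature, let $\T$ be a finite set of datalog rules and rules of the form $\Psi(x,\bar y)\Rightarrow\exists\bar z\,H(x,\bar z)$, where $H$ is a conjunction of atoms in which $x$ need not occur. If $Q$ has a rewriting with respect to $\T$, and $\T,D\not\models Q$, then $Q$ is false in some finite model of $\T$ containing $D$.
\end{theorem}

\begin{proof}
Let $\Hd$ now be the set of conjunctions $H$ from the existential rules of $\T$, and let $d=|\Hd|$. We may assume that each $\bar z$ is nonempty, that all its variables occur in $H$, and that its length is at most $w$. Witnesses are now tuples, and $H(b,\bar c)$ is a set of atoms. A request $(H,b)$ is open if no $H(b,\bar c)$ is contained in $M$, but some $M\cup H(b,\bar e)$ is safe. With this reading, Section~\ref{deduce} is unchanged. It remains to adapt Section~\ref{proof}.

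Since $H$ may mention constants, we now count only non-constant elements as neighbors, so that constants are isolated. Lemma~\ref{share} holds for a tuple $\bar c$ whose entries are all at distance greater than $k$ from $b'$. Indeed, in its proof the arguments of $A_X$ are now elements of $X$ or constants, and no entry of $\bar c$ lies in $X$. So $h$ fixes $\bar c$ and the constants, and sends $H(b',\bar c)$ to $H(b,\bar c)$.

Call a tuple full once it has been the witness of $2dw$ steps. Reuse takes a tuple that was born from a request with the same $H$, is not full, and keeps the instance safe. If there is none, Create takes a tuple of distinct new elements. Safety is preserved as before.

Suppose that $m$ tuples have been born. They are pairwise disjoint, and there are at most $n+wm$ elements. So at most $d(n+wm)$ steps have been made, and at most $(n+m)/2$ tuples are full. Within distance $1$ of an element, counting the element itself, there are at most $n$ elements coming from $D$, at most $w$ from its own tuple, at most $dw$ from its own requests, and at most $2dw$ from the requests served by its tuple. So (ii) holds with $r=(n+4dw)^k$, and at most $r$ of the $m$ tuples have an entry within distance $k$ of a given element.

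Group the non-full tuples as before. The proof of (iii) shows that each group has at most $r+1$ members. Hence $(m-n)/2\leq dt(r+1)$. This bounds $m$, and therefore the number of steps.
\end{proof}

\subsection{Why the count fails for larger frontiers}

Claim (i) rests on the number of requests being linear in the number of elements. With two frontier variables, $s$ elements can make on the order of $s^2$ requests. Serving all of them may require an average witness to be used on the order of $s$ times. No fixed limit on reuse is then available, degrees need not stay bounded, and there may be no distant witness to which Lemma~\ref{share} applies. The same obstacle arises for multi-head rules with larger frontiers over binary signatures, a case that is equivalent to the whole of Conjecture~\ref{conj} by \cite[Section~5.3]{GM13}.

\begin{thebibliography}{10}

\bibitem{AB15} A. Amarilli, M. Benedikt. \emph{Finite open-world query answering with number restrictions}. Proc. LICS 2015. Extended version: arXiv:1505.04216.

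\bibitem{BCS15} V. B\'ar\'any, B. ten Cate, L. Segoufin. \emph{Guarded negation}. J. ACM 62(3), 2015.

\bibitem{BGO14} V. B\'ar\'any, G. Gottlob, M. Otto. \emph{Querying the guarded fragment}. Logical Methods in Computer Science 10(2), 2014.

\bibitem{CSS99} G. Cherlin, S. Shelah, N. Shi. \emph{Universal graphs with forbidden subgraphs and algebraic closure}. Advances in Applied Mathematics 22(4):454--491, 1999.

\bibitem{GIM18} T. Gogacz, Y. Ib\'a\~nez-Garc\'ia, F. Murlak. \emph{Finite query answering in expressive description logics with transitive roles}. Proc. KR 2018. arXiv:1808.03130.

\bibitem{GM13} T. Gogacz, J. Marcinkowski. \emph{On the BDD/FC conjecture}. Proc. PODS 2013, pp.~127--138. arXiv:1408.2081.

\bibitem{GM17} T. Gogacz, J. Marcinkowski. \emph{Converging to the chase -- a tool for finite controllability}. J. Comput. Syst. Sci. 83(1):180--206, 2017.

\bibitem{LOT25} L. Larroque, P. Ostropolski-Nalewaja, M. Thomazo. \emph{No cliques allowed: the next step towards BDD/FC conjecture}. Proc. ACM Manag. Data 3(2), 2025. arXiv:2603.09558.

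\bibitem{OT26} P. Ostropolski-Nalewaja, M. Thomazo. \emph{Bounded treewidth rulesets are not finitely controllable}. arXiv:2611.27461, 2026.

\bibitem{R11} R. Rosati. \emph{On the finite controllability of conjunctive query answering in databases under open-world assumption}. J. Comput. Syst. Sci. 77(3):572--594, 2011.

\end{thebibliography}
\end{document}
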